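# A Short Proof that Combinatorial Best Arm Identification Can Be Both Optimal and Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fixed-confidence best arm identification (BAI) in combinatorial semi-bandits with unit-variance Gaussian arms, a unique best action, and a linear maximization oracle. Tzeng, Wang, Proutiere and Lu state that one δ-PAC algorithm can be asymptotically optimal and also have polynomial sample and oracle complexity. We give a short, self-contained proof of these guarantees, using a new algorithm in place of theirs. The polynomials are in the number of arms, the inverse gap and $\ln\delta^{-1}$. Our bound with the optimal constant has an additive term quadratic in the number of actions. A separate argument shows that, in the worst case, some power of that number is unavoidable for algorithms that access the actions only through polynomially many oracle calls.

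## 1 The Computational-Statistical Gap

### Problem: finding the best action at a given confidence

**Input.** There are $K$ independent arms $\mathcal N(\mu_k,1)$ and an action set $\mathcal X\subseteq\{0,1\}^K$ of size $m\ge2$. Arms that occur in no action are deleted.

**Assumptions.** An oracle returns a maximizer $i^\star(v)$ of $\langle x,v\rangle$ over $\mathcal X$. The unknown $\mu$ lies in the set $\Lambda$ of vectors with a unique maximizer. Operations on reals have unit cost.

**Rule.** In each round the learner pulls an action and sees one sample of each of its arms. After $\tau$ rounds it stops and answers $\hat\imath$.

**Goal.** The learner must be *δ-PAC*: for every $\mu\in\Lambda$, it stops almost surely and $\mathbb P_\mu[\hat\imath\ne i^\star(\mu)]\le\delta$. It should use few rounds and little computation.

We write

$$L=\ln\delta^{-1},\qquad \Delta_x(\lambda)=\langle i^\star(\lambda)-x,\lambda\rangle,\qquad \Delta=\min_{x\ne i^\star(\mu)}\Delta_x(\mu),\qquad H=1+\frac{8K^2}{\Delta^2}.$$

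### The lower bound and its difficulty

Let $\Sigma=\operatorname{conv}\mathcal X$ and $\mathrm{Alt}(\mu)=\{\lambda\in\Lambda:i^\star(\lambda)\ne i^\star(\mu)\}$. By [GK16], δ-PAC algorithms need $T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$ rounds in expectation, where

$$T^\star(\mu)^{-1}=\max_{\omega\in\Sigma}F_\mu(\omega),\qquad F_\mu(\omega)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_k\frac{\omega_k(\mu_k-\lambda_k)^2}{2}.$$

Evaluating $F_\mu$ directly means inspecting all $m$ actions, and $m$ may be exponential in $K$.

### Prior optimal algorithms and our approach

- **Track-and-Stop** [GK16] solves this max-min problem in every round.
- **CombGame** [JMKK21] avoids the outer maximization, but needs an oracle for the inner infimum.
- **P-FWS** [TWPL23] estimates the infimum by a no-regret game, called MCP, and runs Frank–Wolfe on a stochastic smoothing of $F_\mu$.

Theorem 2 of [TWPL23] states that P-FWS is δ-PAC with (i) $\limsup_{\delta\to0}\tau/L\le T^\star(\mu)$ almost surely, (ii) polynomial $\mathbb E_\mu[\tau]$ at moderate confidence, and (iii) polynomially many oracle calls in expectation. The count in (iii) grows with $L$, because P-FWS queries the oracle throughout its run.

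We prove all these guarantees from one observation: the learner can list $\mathcal X$ slowly in the background. A crude stopping test gives (ii) and (iii) whether or not the list is ever finished. As $\delta\to0$, the time spent listing becomes negligible, and this gives (i). The proof needs no game, smoothing, tracking lemma or maximum theorem. Its only concentration inequality is the Gaussian tail bound.

One might want the further bound $\mathbb E_\mu[\tau]\le(1+\epsilon)T^\star(\mu)L+\mathrm{poly}(K,\Delta^{-1},\|\mu\|_\infty,\epsilon^{-1})$ for all $\delta$. We recall a bound of this type from the proceedings version of [TWPL23]. We do not prove it: Section 4 shows that it is incompatible with (iii) in the oracle model. That section is not used in the main proof.

**Borrowed ideas.** The plug-in allocation and the likelihood-ratio test come from [GK16]. Uniform exploration followed by a planned batch appears in [CGL+17, TD25], and gradient-based approximate planning in [AKG22]. The crude test is that of CLUCB [CLK+14]. The three lemmas below are standard (compare [CGL+17], [Law72] and [Nes04], respectively), and we include their proofs.

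## 2 Our Subroutines: listing $\mathcal X$ and maximizing $F$

### The structure of $F$

Extend $F_\lambda$ to $[0,\infty)^K$ by the same formula. It is an infimum of linear forms with nonnegative coefficients, so it is nondecreasing, concave, positively homogeneous and superadditive. Put $V_{x,y}(\omega)=\sum_{k:x_k\ne y_k}1/\omega_k$, with $1/0=\infty$.

**Lemma 1.** *For $\lambda\in\Lambda$ and $i=i^\star(\lambda)$,*

$$F_\lambda(\omega)=\min_{x\ne i}\frac{\Delta_x(\lambda)^2}{2V_{x,i}(\omega)}.\tag{1}$$

*If $\|\lambda-\mu\|_\infty\le\epsilon\Delta/K$ with $\epsilon\le1/2$, then $i=i^\star(\mu)$, we have $\Delta_x(\lambda)\ge\Delta/2$ for all $x\ne i$, and*

$$(1-\epsilon)^2F_\mu\le F_\lambda\le(1+\epsilon)^2F_\mu.\tag{2}$$

*Proof.* The closure of $\mathrm{Alt}(\lambda)$ is the union over $x\ne i$ of the half-spaces $\{\lambda':\langle i-x,\lambda'\rangle\le0\}$. On such a half-space, Cauchy–Schwarz gives

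$$\sum_k\omega_k(\lambda_k-\lambda'_k)^2\ge\Delta_x(\lambda)^2/V_{x,i}(\omega).$$

Equality holds at $\lambda'_k=\lambda_k-\Delta_x(\lambda)(i_k-x_k)/(\omega_kV_{x,i}(\omega))$, where only coordinates with $x_k\ne i_k$ move. If one of these has $\omega_k=0$, moving it alone costs nothing. This proves (1).

For the rest, $|\langle i^\star(\mu)-x,\lambda-\mu\rangle|\le\epsilon\Delta\le\epsilon\Delta_x(\mu)$ for $x\ne i^\star(\mu)$. So each gap changes by a factor in $[1-\epsilon,1+\epsilon]$. ∎

The set $\mathcal X_0=\{i^\star(e_k):k\in[K]\}$ covers every arm. Its average has all coordinates at least $1/K$, so (1) gives

$$T^\star(\mu)\le2K^2/\Delta^2\le H.\tag{3}$$

### Listing and planning

**Lemma 2.** *The set $\mathcal X$ can be listed with at most $2Km$ oracle calls.*

*Proof.* A word $b\in\{0,1\}^\ell$ is a prefix of some action if and only if it is a prefix of $i^\star(2b_1-1,\dots,2b_\ell-1,0,\dots,0)$. Search the tree of such prefixes depth first. It has at most $Km$ internal nodes, and each costs two calls. ∎

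**Lemma 3.** *Given the list $\mathcal X$, a vector $\lambda\in\Lambda$ and an integer $j\ge m$, one can compute in $\mathrm{poly}(K,j)$ operations a probability vector $p$ on $\mathcal X$ with*

$$G(p):=F_\lambda\Big(\mathbf 1+j\sum_xp_xx\Big)\ge\frac{j-1}{T^\star(\lambda)}.$$

*Proof.* Let $p^\star$ maximize $G$, with value $G^\star$. Monotonicity and homogeneity give $G^\star\ge j/T^\star(\lambda)$.

Given $p$, put $n=\mathbf 1+j\sum_xp_xx$. Scan the list for the minimizer $\lambda'$ of Lemma 1 at $\omega=n$, and set $c_k=(\lambda_k-\lambda'_k)^2/2$. Then $F_\lambda\le\langle c,\cdot\rangle$ with equality at $n$, so $g=(j\langle c,x\rangle)_{x\in\mathcal X}$ is a nonzero supergradient of $G$ at $p$. Since $x\le\mathbf 1\le n$, its entries lie in $[0,jG^\star]$. Hence $\|g\|_2\le j^2G^\star$.

Starting anywhere, repeatedly replace $p$ by the Euclidean projection of $p+j^{-3}g/\|g\|_2$ onto the simplex (computed by sorting). If $G(p)<(1-1/j)G^\star$, then $\langle g,p^\star-p\rangle>G^\star/j\ge j^{-3}\|g\|_2$. The step then reduces $\|p-p^\star\|_2^2$ by more than $2j^{-6}-j^{-6}=j^{-6}$. This squared distance starts at no more than $2$, so the best of the first $2j^6$ iterates has $G(p)\ge(1-1/j)G^\star$. ∎

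## 3 Our Algorithm: List-and-Plan Sampling (LPS)

### High-level design

Let $N$ and $\hat\mu$ be the current vectors of arm counts and empirical means. Define

$$\beta(N)=L+2\sum_k\ln(2N_k).$$

**Algorithm LPS.** Compute $\mathcal X_0$. In epoch $j=1,2,\dots$:

1. **List.** Advance the search of Lemma 2 by $2K$ calls, unless it has finished.
2. **Explore.** Pull each action of $\mathcal X_0$ once.
3. **Plan.** If $j\ge m$, compute $p$ by Lemma 3 with $\lambda=\hat\mu$, and pull each $x$ exactly $\lceil jp_x\rceil$ times.
4. **Test.** Put $\hat\imath=i^\star(\hat\mu)$ and $r=\sqrt{2\beta(N)/j}$. Stop and return $\hat\imath$ if either test passes:
   - *crude test:* $i^\star\big(\hat\mu-r(2\hat\imath-\mathbf 1)\big)=\hat\imath$;
   - *exact test:* $j\ge m$ and $F_{\hat\mu}(N)\ge\beta(N)$.

The list is complete by epoch $m$, so the learner can always tell whether $j\ge m$. The sampling rule does not involve $\delta$, so the stopping times for all $\delta$ are defined on one trajectory.

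**Theorem 1 (LPS).** *For every $\delta\in(0,1)$, LPS is δ-PAC. For every $\mu\in\Lambda$:*

*(i) $\limsup_{\delta\to0}\tau/L\le T^\star(\mu)$ almost surely, and $\limsup_{\delta\to0}\mathbb E_\mu[\tau]/L\le T^\star(\mu)$. More precisely, for all $\delta,\epsilon\in(0,1)$,*

$$\mathbb E_\mu[\tau]\le(1+\epsilon)T^\star(\mu)L+O(m^2/\epsilon)+\mathrm{poly}(K,\Delta^{-1},\epsilon^{-1}).$$

*(ii) For all $\delta$, $\ \mathbb E_\mu[\tau]\le O(KHL)+\mathrm{poly}(K,\Delta^{-1})$.*

*(iii) The expected number of oracle calls also obeys the bound in (ii). The expected number of other operations is $\mathrm{poly}(K,\Delta^{-1},L)$.*

*All implied constants and polynomials are universal.*

### Proof of Theorem 1

Draw in advance an infinite sequence of rewards for each arm. For a vector $n$ of positive integers, let $\hat\mu^n$ average the first $n_k$ rewards of each arm $k$, so that $\hat\mu=\hat\mu^N$. Almost surely every $\hat\mu^n$ lies in $\Lambda$. Whenever an estimate is used in epoch $j$, we have $N\ge j\mathbf 1$. We will also use the identity

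$$\big\langle\hat\imath-x,\ \hat\mu-r(2\hat\imath-\mathbf 1)\big\rangle=\Delta_x(\hat\mu)-r\|x-\hat\imath\|_1.\tag{4}$$

**Step 1: the error probability is at most $\delta$.** Either test implies

$$\langle\hat\imath-x,\hat\mu\rangle\ge\sqrt{2\beta(N)V_{x,\hat\imath}(N)}\qquad\text{for all }x\ne\hat\imath.$$

For the exact test this is (1). For the crude test it follows from (4) and $V_{x,\hat\imath}(N)\le\|x-\hat\imath\|_1^2/j$.

Write $i=i^\star(\mu)$. A wrong answer therefore requires some $y\ne i$ and some $n$ with $\langle y-i,\hat\mu^n\rangle\ge\sqrt{2\beta(n)V_{y,i}(n)}$. For fixed $(y,n)$, the left side is Gaussian with negative mean and variance $V_{y,i}(n)$. By a union bound, the error probability is at most

$$2^K\sum_ne^{-\beta(n)}=\delta\Big(2\sum_{s\ge1}\frac1{4s^2}\Big)^K=\delta\Big(\frac{\pi^2}{12}\Big)^K\le\delta.$$

**Step 2: the crude test bounds the number of epochs.** Fix $\epsilon\in(0,1/2]$ and put $a=\epsilon\Delta/K$. Let $J\ge1$ be the least integer such that, for every arm $k$ and every $s\ge J$, the mean of its first $s$ rewards is within $a$ of $\mu_k$. Then (2) applies to every estimate used in epochs $j\ge J$.

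The variable $J$ is almost surely finite, does not depend on $\delta$, and satisfies $\mathbb P[J=s+1]\le2Ke^{-sa^2/2}$. Each fixed moment of $J$ is thus $\mathrm{poly}(K,\Delta^{-1},\epsilon^{-1})$. Below, $R$ denotes a universal polynomial in $J,K,\Delta^{-1},\epsilon^{-1}$, which may change from line to line. In particular, $\mathbb E[R]=\mathrm{poly}(K,\Delta^{-1},\epsilon^{-1})$. All remaining estimates are pathwise.

A planned batch in epoch $j$ has at most $j-1+m\le2j$ pulls. The first $j$ epochs therefore have at most $3Kj^2$ pulls, and during them

$$\beta(N)\le L+2K\ln(6Kj^2)\le L+8K^2\sqrt j.$$

If $j\ge J$ and $j>H\beta(N)$, then $rK<\Delta/2$, and the crude test passes by (4) and Lemma 1. Since $8K^2H\sqrt j\le j/2+32K^4H^2$, the last epoch $\sigma$ satisfies

$$\sigma\le J+2HL+64K^4H^2\le2HL+R.\tag{5}$$

So LPS stops almost surely and is δ-PAC. It makes at most $K+(2K+2)\sigma$ oracle calls and $\mathrm{poly}(K,\sigma)$ other operations. Taking $\epsilon=1/2$ proves **(iii)**.

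By (5), every threshold used in the run is at most

$$B:=L+8K^2\sqrt\sigma\le L+\frac{\epsilon\sigma}{2H}+\frac{32K^4H}{\epsilon}\le(1+\epsilon)L+R.$$

**Step 3: the exact test bounds the planned batches.** Put

$$I=\{j:\max(J,m)\le j<\sigma\},\qquad S=\sum_{j\in I}(j-1).$$

For $j\in I$, let $\lambda$ be the estimate used for planning, and let $n^{(j)}\ge\mathbf 1+j\sum_xp_xx$ be the increase of $N$ during the epoch. Lemma 3 and two uses of (2) give

$$F_\mu(n^{(j)})\ge\frac{j-1}{(1+\epsilon)^2\,T^\star(\lambda)}\ge\frac{(1-\epsilon)^2}{(1+\epsilon)^2}\cdot\frac{j-1}{T^\star(\mu)}.$$

If $I\ne\emptyset$, then $\sigma-1\in I$, and the exact test failed in that epoch. At that moment, by (2) and superadditivity,

$$B>F_{\hat\mu}(N)\ge(1-\epsilon)^2\sum_{j\in I}F_\mu(n^{(j)})\ge\frac{(1-\epsilon)^4}{(1+\epsilon)^2}\cdot\frac S{T^\star(\mu)}.$$

Together with (3), this gives the following bound, which is trivial if $I=\emptyset$:

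$$S\le(1+O(\epsilon))\,T^\star(\mu)L+R.\tag{6}$$

**Step 4: counting rounds.** Exploration takes at most $K\sigma$ rounds. Planned batches take at most $J^2$ rounds before epoch $J$, at most $S+m|I|$ in the epochs of $I$, and at most $2\sigma$ in the last epoch. Hence

$$\tau\le(K+2)\sigma+J^2+S+m|I|.\tag{7}$$

For $j\in I$ we have $m\le j\le2(j-1)$, so $m|I|\le2S$. Inserting (3), (5) and (6) into (7) gives $\tau\le O(KHL)+R$. Taking $\epsilon=1/2$ and expectations proves **(ii)**.

Finally, $\sigma\le J+m+|I|$. Also $|I|\le\sqrt{2S}$, because $S$ is a sum of $|I|$ distinct positive integers. So (7), the AM–GM inequality and (6) give

$$\begin{aligned}\tau&\le S+(K+2+m)\big(J+m+\sqrt{2S}\big)+J^2\\&\le(1+\epsilon)S+O(m^2/\epsilon)+R\\&\le(1+O(\epsilon))\,T^\star(\mu)L+O(m^2/\epsilon)+R.\end{aligned}$$

The last two terms do not depend on $\delta$. Divide by $L$, let $\delta\to0$, and then let $\epsilon\to0$ along a sequence. This gives the almost sure claim. Taking expectations and rescaling $\epsilon$ gives the rest of **(i)**. ∎

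## 4 Limits of the Oracle: a power of $m$ is necessary

An *oracle algorithm* is given $K$ and, if it wishes, $\max_x\|x\|_1$. It learns everything else about $\mathcal X$ through $i^\star$, and it must be δ-PAC for every action set and every valid oracle. We hide an action from such an algorithm by the union–intersection argument of Lee, Onn and Weismantel [LOW10].

**Proposition 2.** *For every even $d\ge2$ there is an instance with $K=32d$, $\Delta=\|\mu\|_\infty=d+1$ and all actions of size $K/2$, on which every δ-PAC oracle algorithm making $Q$ calls in expectation satisfies*

$$\mathbb E_\mu[\tau]\ge\tfrac{25}{24}\,T^\star(\mu)\big[(1-\delta-2^{-d}Q)L-\ln2\big].$$

*Proof.* **The instance.** Let $n=16d$, and for $A\subseteq[n]$ let $x_A=(\mathbf 1_A,\mathbf 1-\mathbf 1_A)\in\{0,1\}^{2n}$. Take

$$\mathcal X=\{x_\emptyset\}\cup\{x_A:1\in A,\ |A|\notin(d/2,3d/2)\},$$

with any fixed oracle. Set $\mu_1=-(d+1)$, $\mu_2=\dots=\mu_n=-1$, and all other means to $0$. The best action is $x_\emptyset$, and $x_A$ has gap $|A|+d$ when $1\in A$.

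Every $\omega\in\Sigma$ has $\omega_k+\omega_{n+k}=1$. So $V_{x_A,x_\emptyset}(\omega)\ge4|A|$, with equality at $\frac12\mathbf 1=\frac12(x_\emptyset+x_{[n]})\in\Sigma$. By (1),

$$T^\star(\mu)^{-1}=F_\mu(\tfrac12\mathbf 1)=\min_{u\in[n]\setminus(d/2,\,3d/2)}\frac{(u+d)^2}{8u}=\frac{25d}{48}.$$

**Hidden actions.** Fix $d-1$ disjoint blocks of size $16$ in $[n]\setminus\{1\}$. Consider the $16^{d-1}$ sets consisting of $1$ and one point from each block. Each meets at most $2^{d-1}16^{d-1-d/2}$ of them in more than $d/2$ points. Greedy selection thus gives a family $\mathcal Z$ of at least $2^d$ such sets, with pairwise intersections of size at most $d/2$.

Say that a query $v$ *exposes* $Z\in\mathcal Z$ if $\langle x_Z,v\rangle>\max_{x\in\mathcal X}\langle x,v\rangle$. For distinct $Z,Z'\in\mathcal Z$,

$$x_Z+x_{Z'}=x_{Z\cap Z'}+x_{Z\cup Z'},$$

and both terms on the right lie in $\mathcal X$. So a query exposes at most one set. Hence some $Z$ is exposed with probability at most $2^{-d}Q$ during the run on $(\mathcal X,\mu)$.

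Give $\mathcal X\cup\{x_Z\}$ the oracle that returns $x_Z$ when $Z$ is exposed, and otherwise answers as for $\mathcal X$.

**Change of measure.** Let $E$ be the event that the run on $\mathcal X$ returns $x_\emptyset$ without exposing $Z$. Then $\mathbb P_\mu[E]\ge1-\delta-2^{-d}Q$.

Take any $\lambda$ with no ties among actions and with $\langle x_Z-x_\emptyset,\lambda\rangle>0$. On $E$, the run coincides with an erroneous run on $(\mathcal X\cup\{x_Z\},\lambda)$. So $\mathbb P_\lambda[E]\le\delta$.

We may assume $\mathbb E_\mu[\tau]<\infty$. Let $\bar N$ be the vector of expected final arm counts under $\mu$. The change-of-measure inequality [KCG16, Lemma 1], valid for any event determined at the stopping time, is the first inequality in

$$\sum_k\bar N_k\frac{(\mu_k-\lambda_k)^2}2\ge\mathrm{kl}\big(\mathbb P_\mu[E],\mathbb P_\lambda[E]\big)\ge\mathbb P_\mu[E]\,L-\ln2.$$

By the half-space computation in Lemma 1, the infimum of the left side over these $\lambda$ is

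$$\frac{(2d)^2}{2V_{x_Z,x_\emptyset}(\bar N)}\le\frac d2\,\mathbb E_\mu[\tau].$$

Since $2/d=\frac{25}{24}T^\star(\mu)$, the claim follows. ∎

This construction has three consequences for oracle algorithms.

- **The additive term in (i) must contain a power of $m$.** Suppose $Q=O((KL)^c)$ on these instances for $L\ge1$, and take $L=2^{d/(2c)}$. Then $2^{-d}Q\to0$, so $\mathbb E_\mu[\tau]-1.01\,T^\star(\mu)L\ge2^{\Omega(K)}\ge m^{\Omega(1)}$.
- **The bound in (iii) must depend on $\delta$.** If $Q\le\mathrm{poly}(K)$ uniformly in $\delta$, then $\liminf_{\delta\to0}\mathbb E_\mu[\tau]/L>T^\star(\mu)$ for large $d$.
- **Polynomially many calls cannot approximate $F_\mu$ arbitrarily well.** Adding $x_Z$ lowers $F_\mu(\frac12\mathbf 1)$ from $25d/48$ to $24d/48$. For a suitable $Z$, it changes the output of a procedure making polynomially many calls with probability $o(1)$. For $\epsilon<1/24$ and large $d$, the output therefore cannot lie in $[F_\mu,(1+\epsilon)F_\mu]$ with probability $2/3$ on both action sets.

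By the last point, the MCP guarantee [TWPL23, Theorem 1] cannot hold as stated for all action sets. The difficulty appears to be in Lemma 1 there, which applies a perturbed-leader regret bound to an opponent who sees the current action. We make no claim about the guarantees of P-FWS itself.

## 5 Conclusion and Open Questions

For Gaussian combinatorial semi-bandits, slow listing and two stopping tests give asymptotic optimality together with polynomial sample and oracle complexity. With polynomially many calls to the oracle alone, the optimal constant can be out of reach until $\ln\delta^{-1}$ is a power of $|\mathcal X|$. Two questions remain.

- For which explicit families of actions can an efficient algorithm make the additive term in (i) polynomial in $K$?
- What is the best leading constant an efficient oracle algorithm can achieve with such an additive term?
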